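# Width versus Accuracy in 2-D Vehicular Platoons under Noisy Visual Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to a logarithmic factor, how accurately $N$ unicycles can follow a leader when each senses only the distance and bearing of its predecessor, within a limited field of view. The kinematics is sampled and nonlinear, and cameras and actuators carry independent Gaussian errors of standard deviation $\sigma$. The designer chooses the initial state, the leader's past path is known exactly, and communication is ideal. Consider a straight road, a horizon $T\ge C_0N$ and $\sigma\le(\ln T)^{-5}$. Over all control protocols and all formations of half-width at most $W\le N$, the least tracking error is

$$\min\Big\{\sigma\Big(\frac{N}{1+W}\Big)^{1/4},\ (\sigma^4N)^{1/5}\Big\}$$

within a factor $O(\ln^4T)$. Thus the error grows as a power of $N$ at any bounded width, whereas an echelon with an arbitrarily small fixed bearing can be held with error $\sigma\ln^4T$. For $N\ge\sigma^{-4}$, the narrowest corridor that holds the platoon obeys the fifth-root law, which is attained by a deliberate zigzag. The protocol also applies to gently curved roads.

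## I. Introduction

The growth of errors along a string of vehicles has been studied for decades in the longitudinal setting [2], where strong limitations of relative feedback are known [3], [4]. On a planar surface, there is also the question of how far the last vehicle strays from the leader's path.

Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos [1] considered unicycles that observe their predecessors through cameras of limited range and angle of view. With exact measurements, their protocol regulates each distance to a set value and each bearing to zero, within bounds that do not depend on the platoon size. These are local errors, and their accumulation is not addressed.

Accumulation is the subject of recent work on lateral string stability. Li, Darbha and Zhou [5], [6] proved that certain controllers based on onboard sensing cannot attenuate path errors, and designed communication-based controllers that do. Bounds independent of the platoon size were also obtained in [7]. These analyses use linear error dynamics, and in their positive results a vehicle can evaluate its error with respect to the leader's path. Without satellite positioning or landmarks, that error must be inferred through all the cameras ahead.

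Related inference problems appear in localization. When orientations are known, estimation from relative positions is linear, and its variance grows logarithmically on planar grids [8]. Cooperative localization with orientation sensors is analyzed in [9], and the composition of noisy relative poses in [10]. Unknown orientations are a serious obstacle, since noisy relative angles alone cannot be synchronized at long range on a planar grid [11].

We treat the nonlinear closed-loop problem, without a compass, and optimize over all protocols. The sensing graph is always the directed path of [1], yet the scaling law turns out to depend on the shape of the formation. Our contributions are the following.

- For small Gaussian noise, ideal communication and an exact initial state, we design a protocol that holds a zigzag with $h$ vehicles per leg, on a known and gently curved road, with error $\sigma(N/h)^{1/4}\ln^4T$. With high probability it also respects the collision, visibility and input constraints.
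- On a straight road, we prove that no protocol and no formation of comparable width improves the resulting law by more than the logarithmic factor. Centralized, nonlinear and randomized protocols are included.
- We show that the usual small-angle model misses the benefit of width. It forces a fourth-root law for the corridor, whereas the true law is a fifth root once $N\ge\sigma^{-4}$.

The mechanism is that a single file can bend almost without changing any length, while a wide formation must stretch its outer tracks. This parallels the difference between two-dimensional smectics [13] and crystals [12]. Our lower bound is a deformation argument of Mermin–Wagner type, and our upper bound uses a discrete form of Korn's inequality. We also borrow debiasing by imaginary noise [14], the splitting of a Gaussian observation into independent copies [15], and complex weights for planar shapes [16].

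Section II formulates the problem. Section III presents the protocol and its analysis, Section IV proves optimality, and Section V concludes.

## II. Problem Statement

Positions are complex numbers, with imaginary unit $\mathrm j$. Time is sampled once per headway, and the unit of length is the leader's displacement per period. Vehicle $i=0,\dots,N$ turns and then advances:

$$\varphi_i(t)=\varphi_i(t-1)+\tau_i(t),\qquad p_i(t)=p_i(t-1)+\ell_i(t)e^{\mathrm j\varphi_i(t)}.\tag{1}$$

The leader has $\ell_0=1$ and a deterministic heading, with $p_0(t)=t$ and $\varphi_0(t)=0$ for $t\le0$. Its path is the *road*, which is *straight* if $\varphi_0\equiv0$. A follower with commands $v_i,\omega_i$ realizes $\ell_i=v_i+w_i^v$ and $\tau_i=\omega_i+w_i^\omega$. Its distance $d_i$ and bearing $\beta_i\in(-\pi,\pi]$ are defined by

$$p_{i-1}(t)-p_i(t)=d_i(t)\,e^{\mathrm j(\varphi_i(t)+\beta_i(t))},\tag{2}$$

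and its camera returns $d_i+w_i^d$ and $\beta_i+w_i^\beta$. All the noises, for $t=1,\dots,T$, are independent $\mathcal N(0,\sigma^2)$.

A *protocol* selects the commands for time $t+1$ as measurable functions of all camera readings up to time $t$, the road up to time $t$, and an independent random seed. Up to time $T$, the followers should obey the constraints of [1] together with input limits:

$$d_{\rm col}<d_i<d_{\rm con},\quad|\beta_i|<\beta_{\rm con},\quad|\ell_i|\le v_{\max},\quad|\tau_i|\le\omega_{\max}.\tag{3}$$

Here $0<d_{\rm col}<1<d_{\rm con}$, $0<\beta_{\rm con}<\pi/2$, $v_{\max}>1$ and $\omega_{\max}>0$.

A *formation* is a list of lateral offsets $o_i$, with $o_0=0$. Its half-width is $\max_i|o_i|$, and its reference trajectories are

$$\zeta_i(t)=p_0(t-i)+\mathrm j\,o_i\,e^{\mathrm j\varphi_0(t-i)}.$$

For the straight road, let $A^*(N,W)$ be the infimum of the numbers $A$ with the following property. For some formation of half-width at most $W$, some deterministic initial state and some protocol, the probability that (3) and $|p_i(t)-\zeta_i(t)|\le A$ hold for all $i$ and all $0\le t\le T$ is at least $3/4$. Our objective is to determine $A^*$.

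Fix any $\eta\in(0,\frac12]$ with $\sqrt{1+\eta^2}<d_{\rm con}$ and $\arctan\eta<\beta_{\rm con}$. The design uses two kinds of formation:

- the *single file* $o_i=0$, for which we set $h=1$;
- the *zigzag* $o_i=\eta\operatorname{dist}(i,2h\mathbb Z)$, where $h\le2N$ is a power of two. For $h\ge N$ this is the *echelon* $o_i=\eta i$.

We write $\Lambda=\ln T$. All constants, including those in $O(\cdot)$, depend only on $\eta$ and the parameters in (3).

**Assumption A1.** $T\ge C_0N$ for a sufficiently large constant $C_0$, and $0<\sigma\le\Lambda^{-5}$.

**Assumption A2.** $|\varphi_0(t)|\le\pi/3$ and $|\tau_0(t)|\le1/(h\Lambda^2)$ for all $t$.

**Assumption A3.** $p_i(0)=\zeta_i(0)$ and $\varphi_i(0)=0$. We extend the motion to $t<0$ by $p_i=\zeta_i$ and $\varphi_i=0$.

By A1, we may take $\Lambda$ larger than any given constant. Some restriction linking $\sigma$ and $T$ is unavoidable. For $\sigma\le1$, each step violates $|\ell_i|\le v_{\max}$ with conditional probability at least $e^{-C/\sigma^2}$, so (3) requires $\Lambda=O(\sigma^{-2})$. As $\sigma\to0$, A1 admits platoons longer than any power of $1/\sigma$.

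## III. Control Design

The design rests on estimating the shape traced by a group of vehicles over a time window. The error must not grow polynomially with the size of the group. It must also be unbiased, since a bias would accumulate linearly along the platoon.

We call $a=(i,t)$ a *node*, write $p(a)=p_i(t)$, and denote by $\nabla_1,\nabla_2$ the backward differences in $i$ and $t$. By (1) and (2),

$$\nabla_1p=-d\,e^{\mathrm j(\varphi+\beta)},\qquad\nabla_2p=\ell\,e^{\mathrm j\varphi}.\tag{4}$$

Let $r\le h$ be a power of two, and let $i\le N$ and $t\le T$ be positive multiples of $r$. Put $Q^\circ=\big((i-r,i]\times(t-4r,t]\big)\cap\mathbb Z^2$. The *patch* $Q=Q_{r,a}$ consists of the nodes $b$, $b-(1,0)$ and $b-(0,1)$ with $b\in Q^\circ$. Since $r$ divides $h$, the difference $\nabla_1o$ takes a constant value $\eta_Q$ on $Q^\circ$. It equals $\pm\eta$, except for the single file, where $\eta_Q=0$ and $r=1$. Put $n=-1+\mathrm j\eta_Q$.

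The *data vector* $X$ of the patch lists the true values of

- $\ell$ at the nodes of $Q$ with time greater than $t-4r$;
- $d$ and $\beta$ at the nodes of $Q$ with vehicle index greater than $i-r$;
- $\tau$ at the nodes of $Q^\circ$.

Its nominal value $X^0$ is given by $\ell=1$, $\tau=0$ and $de^{\mathrm j\beta}=-n$. The patch is *regular* if $\|X-X^0\|_\infty\le\delta$ and all headings on $Q$ are within $\delta$ of each other. Here $\delta=c_0/\Lambda$, with $c_0$ fixed below. The *baseline* and the *shape* of the patch are

$$B_r(a)=p(a)-p(a-(0,r)),\qquad q(b)=\frac{p(b)-p(a)}{B_r(a)},\quad b\in Q.$$

**Lemma 1.** *There are a probability vector $\pi$ on $Q^\circ$ and, for each $b\in Q$, functions $G_b^1,G_b^2:\mathbb Z^2\to\mathbb R$ vanishing outside $Q^\circ$, such that every function $u$ on $Q$ satisfies*

$$u(b)-\pi(u)=\sum_{\iota=1,2}\sum_{b'}G_b^\iota(b')\nabla_\iota u(b').\tag{5}$$

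*Moreover, $|G_b^\iota(b')|\le C(1+|b-b'|)^{-1}$, and both differences of $G_b^\iota$ at $b'$ are bounded by $C(1+|b-b'|)^{-2}$.*

*Proof.* Let $b=(b_1,b_2)\in Q^\circ$. For $\varrho=1,2,4,\dots,r$, choose a tent-shaped probability vector $f_\varrho^\iota$ on the $\iota$-th side of $Q^\circ$, supported within $4\varrho$ of $b_\iota$. After extension by zero, its values are $O(\varrho^{-1})$ and its differences are $O(\varrho^{-2})$. For $\varrho=r$, choose it independently of $b$, and set $\pi=f_r^1\otimes f_r^2$. Let $f_{1/2}^\iota$ be the unit mass at $b_\iota$.

The tail sums $P_\varrho^\iota(x)=\sum_{x'\ge x}(f_{\varrho/2}^\iota-f_\varrho^\iota)(x')$ are bounded by one and have differences $O(\varrho^{-1})$. Telescoping and summing by parts gives (5) with

$$G_b^1=\sum_\varrho P_\varrho^1\otimes f_{\varrho/2}^2,\qquad G_b^2=\sum_\varrho f_\varrho^1\otimes P_\varrho^2.$$

The term of scale $\varrho$ is supported in $Q^\circ$ within $O(\varrho)$ of $b$, has size $O(\varrho^{-1})$ and has differences $O(\varrho^{-2})$. The bounds follow by summation. For $b\in Q\setminus Q^\circ$, add the single difference that joins $b$ to $Q^\circ$. ∎

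The estimator will receive complex-valued data. To interpret this, write every planar quantity as a pair of real coordinates and continue these coordinates analytically. The imaginary unit of this continuation is unrelated to $\mathrm j$.

**Lemma 2.** *For small enough $c_0$, there is a measurable map $Y\mapsto(\hat q(b))_{b\in Q}$ from complex data vectors to planar points, not depending on the unknown $X$, with the following property. Fix a regular patch. Let $g$ have independent entries, each either zero or complex with independent $\mathcal N(0,\varsigma^2)$ real and imaginary parts. For $Y=X+g$, set*

$$\nu(b)=B_r(a)\big(\hat q(b)-q(b)\big),\qquad\bar\nu(b)=\nu(b)\,\mathbf 1\{\|g\|_\infty<\Lambda^{-3}\}.$$

*Then, for all complex coefficients $\lambda_b$,*

$$\mathbb E\exp\Big(\operatorname{Re}\sum_b\lambda_b\bar\nu(b)\Big)\le\exp\Big(C\varsigma^2\Lambda^3\Big(\sum_b|\lambda_b|\Big)^2\Big).\tag{6}$$

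*Proof.* We first recover the headings. Put $\alpha=\pi(\varphi)$ and $\theta=\varphi-\alpha$, so that $\|\theta\|_\infty\le\delta$. Wherever the corresponding data are listed, define $s=s(\theta,X)$ by

$$s_1=-de^{\mathrm j(\theta+\beta)}-n(1+\mathrm j\theta),\qquad s_2=\ell e^{\mathrm j\theta}-(1+\mathrm j\theta),\qquad s_3=\tau.$$

Substituting (4) into $\nabla_1\nabla_2p=\nabla_2\nabla_1p$ yields the exact identity

$$\eta_Q\nabla_2\theta+\mathrm j(\nabla_1\theta+\nabla_2\theta)=\nabla_2s_1-\nabla_1s_2\quad\text{on }Q^\circ.\tag{7}$$

If $\eta_Q\ne0$, this expresses both $\nabla_1\theta$ and $\nabla_2\theta$ as constant linear combinations of differences of $s$. Inserting them in (5) and summing by parts, we obtain

$$\theta=K\,s(\theta,X),\qquad|K(b,b')|\le C(1+|b-b'|)^{-2},\tag{8}$$

where $K$ is a known real matrix. If $\eta_Q=0$, we use $\nabla_2\theta=s_3$ and the imaginary part of (7). Then (8) holds again, because the patch has bounded size. In both cases the absolute row and column sums of $K$ are $O(\Lambda)$, so its $\ell^\infty$ and $\ell^2$ operator norms are $O(\Lambda)$.

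The map $s$ is entire, acts node by node, and satisfies $\partial_\theta s(0,X^0)=0$. On the complex domain $\|\vartheta\|_\infty\le2\delta$, $\|Y-X^0\|_\infty\le2\delta$, we therefore have $\partial_\vartheta s=O(\delta)$ and $\partial_Ys=O(1)$. Choose $c_0$ so that $\vartheta\mapsto Ks(\vartheta,Y)$ is $\frac12$-Lipschitz there in both norms. The equation

$$\vartheta=K\,s(\vartheta,Y)\tag{9}$$

then has at most one solution in this domain.

Let $Y=X+g$, with $g$ in the polydisc $D=\{\|g\|_\infty<\Lambda^{-3}\}$. By (8), $\|Ks(\theta,Y)-\theta\|_\infty=O(\Lambda^{-2})\le\delta/2$. Hence the iteration of (9) started at $\theta$ stays in the domain and converges uniformly on $D$. The solution $\vartheta(g)$ is holomorphic, and

$$\vartheta(0)=\theta,\qquad\|\vartheta(g)-\theta\|_\infty=O(\Lambda^{-2}),\qquad\|\vartheta(g)-\vartheta(g')\|_2\le C\Lambda\|g-g'\|_2.$$

Next we recover the positions. Evaluate the right sides of (4) with $(\vartheta,Y)$ in place of $(\varphi,X)$, insert them for $\nabla_\iota u$ in (5), and call the sum $\hat p(b)$. At $g=0$ it equals $e^{-\mathrm j\alpha}(p(b)-\pi(p))$. Lemma 1 gives $\|G_b^\iota\|_1=O(r)$ and $\|G_b^\iota\|_2=O(\Lambda^{1/2})$. Thus $\hat p(b)$ varies by $O(r\Lambda^{-2})$ on $D$, and it is $O(\Lambda^{3/2})$-Lipschitz in $\ell^2$.

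Consider the planar quotient

$$\frac{\hat p(b)-\hat p(a)}{\hat p(a)-\hat p(a-(0,r))}.$$

Its numerator is $O(r)$, and its denominator has coordinates $(r,0)+O(r\delta)$. Its two coordinates are therefore holomorphic and $O(\Lambda^{3/2}/r)$-Lipschitz on $D$, and at $g=0$ they are those of $q(b)$. Define $\hat q(b)$ by taking their real parts. For data on which any step is undefined, put $\hat q=0$.

Conditioned on $D$, the law of $g$ is invariant under multiplication by complex numbers of modulus one. The mean value property gives $\mathbb E[\nu(b)\mid g\in D]=0$. Finally, we use the following concentration inequality [17]: under $\mathcal N(0,\varsigma^2I)$ conditioned on an open convex set, every $L$-Lipschitz function $f$ satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{\varsigma^2L^2/2}$. Since $\nu(b)$ is $O(\Lambda^{3/2})$-Lipschitz on $D$ and $\bar\nu=0$ off $D$, (6) follows. ∎

### A. Control Protocol

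For each scale $r=1,2,4,\dots,h$ and each node $a\in r\mathbb Z^2$, the protocol stores a complex-affine function $\chi_{r,a}$, called a *chart*. It describes where points of the plane are believed to lie relative to the baseline. The point believed to be $z$ is actually at

$$\Phi_{r,a}(z)=p(a)+B_r(a)\chi_{r,a}(z).$$

If $i=0$ or $t\le0$, the positions are known, and we choose the chart so that $\Phi_{r,a}(z)=z$. The other charts are computed in order of increasing time, then increasing vehicle index, then decreasing scale.

**Step I.** *Create independent readings.* Given nominal commands $\bar v,\bar\omega$, apply $v=\bar v+\rho$, where $\rho\sim\mathcal N(0,\sigma^2)$ is drawn from the seed. Then

$$\ell=\bar v+(\rho+w^v),\qquad\bar v+2\rho=\ell+(\rho-w^v).$$

Thus $\bar v+2\rho$ is a reading of $\ell$ whose $\mathcal N(0,2\sigma^2)$ error is independent of the *actuation error* $\rho+w^v$. Treat $\omega$ in the same way, and add $\mathcal N(0,\sigma^2)$ noise to each camera reading to equalize the variances.

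A node lies in at most $J=10(1+\log_2h)$ patches. For each reading, draw $J$ independent $\mathcal N(0,2J\sigma^2)$ variables, subtract their average, and add the results to the reading. The $J$ copies have uncorrelated, hence independent, $\mathcal N(0,2J\sigma^2)$ errors. Give each copy an independent imaginary part with the same law, and assign different copies to different patches. Data with $i=0$ or $t\le0$ are used exactly.

**Step II.** *Survey each completed patch.* Compute $\hat q$ for $Q_{r,a}$ by Lemma 2, from the copies assigned to it. If an earlier chart $\chi_{r',a'}$ has both $a'$ and $a''=a'-(0,r')$ in the patch, define its *transfer* by

$$\tilde\chi(z)=\hat q(a')+\big(\hat q(a')-\hat q(a'')\big)\chi_{r',a'}(z).$$

By the definition of $\nu$,

$$p(a)+B_r(a)\tilde\chi(z)=\Phi_{r',a'}(z)+\nu(a')+\big(\nu(a')-\nu(a'')\big)\chi_{r',a'}(z).\tag{10}$$

**Step III.** *Update the charts.* For $r<h$, round both coordinates of $a$ down to multiples of $2r$, obtaining its *parent* $a'$. Let $\chi_{r,a}$ be the transfer of $\chi_{2r,a'}$.

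For $r=h$, put $\gamma_k=p_0(kh)$ and $\kappa_k=h/(\gamma_k-\gamma_{k-1})$, and define

$$(Sz)_k=z_k+\tfrac1{16}\big[\kappa_{k+1}(z_{k+1}-z_k)-\kappa_k(z_k-z_{k-1})\big].$$

At the node $a=(mh,(m+k)h)$, write $a_{k'}=((m-1)h,(m-1+k')h)$. For $k'=k-1,k,k+1$, let $z_{k'}$ be the value at $\gamma_{k'}$ of the transfer of $\chi_{h,a_{k'}}$. Determine the affine function $\chi_{h,a}$ by

$$\chi_{h,a}(\gamma_k)=(Sz)_k,\qquad\chi_{h,a}(\gamma_{k-1})=z_{k-1}.\tag{11}$$

In both cases the transferred baselines lie on vehicle $i-r$ or $i$, at times in $[t-3r,t]$, so they belong to the patch.

**Step IV.** *Steer to the believed reference point.* With $\bar v_i(0)=1$, define $\bar v_i\ge0$ and $\bar\omega_i\in(-\pi,\pi]$ by

$$\bar v_i(t+1)\,e^{\mathrm j\bar\omega_i(t+1)}=\bar v_i(t)\,\chi_{1,(i,t)}\big(\zeta_i(t+1)\big).\tag{12}$$

*Remark 1.* Information travels only from the head of the platoon towards its tail, although it must be relayed within one sampling period. No velocity sensor, gyroscope or compass is used, and the leader's future motion is not needed.

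### B. Stability Analysis

The performance of the closed loop is as follows.

**Theorem 1.** *Consider the single file or a zigzag, under Assumptions A1–A3. With probability at least $1-1/T$, the protocol of Steps I–IV satisfies (3) and*

$$|p_i(t)-\zeta_i(t)|\le\sigma\Big(\frac Nh\Big)^{1/4}\ln^4T,\qquad1\le i\le N,\quad0\le t\le T.$$

*In particular, the echelon is held with error at most $\sigma\ln^4T$.*

*Proof.* Phase A bounds a truncated error process with high probability. Phase B shows that, on this event, the truncation never acts and the vehicles track that process.

*Phase A.* Define the top-scale errors $E_m(k)=\Phi_{h,(mh,(m+k)h)}(\gamma_k)-\gamma_k$. They vanish if $m=0$ or $m+k\le0$. The operator $S$ fixes both the constant sequences and $(\gamma_k)$. Hence (10) and (11) give the exact linear recursion

$$E_m(k)=(SE_{m-1})_k+\xi_m(k),$$

$$\xi_m(k)=\sum_{|k'-k|\le1}S_{kk'}\Big[\nu(a_{k'})+\big(\nu(a_{k'})-\nu(a_{k'-1})\big)\chi_{h,a_{k'}}(\gamma_{k'})\Big],\tag{13}$$

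where $\nu$ refers to the survey at $(mh,(m+k)h)$.

Set $\bar\nu=0$ on irregular patches. Define $\bar\xi_m(k)$ by (13), with $\bar\nu$ in place of $\nu$, if this survey exists and the three chart values in (13) have modulus at most one. Otherwise set $\bar\xi_m(k)=0$. Let

$$\bar E_m=\sum_{m'=1}^mS^{m-m'}\bar\xi_{m'},\qquad0\le m\le N/h.\tag{14}$$

To estimate the weights in (14), write $S=I-M/16$ on $\ell^2(\mathbb Z)$. Then $\langle Mz,z\rangle=\sum_k\kappa_k|z_k-z_{k-1}|^2$. By A2, $1\le|\kappa_k|\le2$ and $|\arg\kappa_k|\le\pi/3$. The numerical range of $M$ therefore lies in $\{|\mu|\le8,\ |\arg\mu|\le\pi/3\}$, where $|1-\mu/16|^2\le1-|\mu|/32$.

Crouzeix's theorem [18] states that, for a bounded Hilbert space operator $M$ and a polynomial $f$, the norm $\|f(M)\|$ is at most $11.08$ times the supremum of $|f|$ on the numerical range. Consequently, $\|S^m\|\le C$ and $\|MS^m\|\le C/(m+1)$. We also have $\|\nabla z\|_2^2\le2\operatorname{Re}\langle Mz,z\rangle$ and $\|z\|_\infty^2\le2\|z\|_2\|\nabla z\|_2$. It follows that

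$$\|\nabla S^m\|_{2\to2}\le C(m+1)^{-1/2},\qquad\|S^m\|_{2\to\infty}\le C(m+1)^{-1/4}.$$

Thus the squared weights in (14) sum to $O(\sqrt{N/h})$ for $\bar E_m(k)$, and to $O(\Lambda)$ for $\bar E_m(k)-\bar E_m(k-1)$.

By Step I, the actuation errors and the noise vectors $g$ of the different patches are mutually independent. The geometry of a patch, and the charts transferred through it, depend only on the actuation errors and the noise of earlier surveys. Lemma 2 therefore applies conditionally at each survey, with $\varsigma^2=2J\sigma^2=O(\sigma^2\Lambda)$. The weights in (14) are deterministic, so we may multiply the conditional bounds (6) in the order of computation.

Only polynomially many variables in $T$ can be nonzero. Chernoff's inequality and a union bound give an event of probability at least $1-1/T$ on which all actuation errors are at most $\sigma\Lambda$, every $g$ lies in $D$, and

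$$\begin{gathered}\bar\nu(b)=O(\sigma\Lambda^{5/2}),\qquad\bar E_m(k)=O\big(\sigma\Lambda^{5/2}(N/h)^{1/4}\big),\\ \bar E_m(k)-\bar E_m(k-1)=O(\sigma\Lambda^3),\qquad\bar E_m(k)-\bar E_{m-1}(k)=O(\sigma\Lambda^3)\end{gathered}\tag{15}$$

uniformly. The last estimate follows from the first, the third and the recursion.

*Phase B.* We work on this event. For $a=(i,t)$, set $\mathcal E(a)=\bar E_m(k)$, where $m=\lfloor i/h\rfloor$ and $k=\lfloor t/h\rfloor-m$. By (15), $\mathcal E$ changes by $O(\sigma\Lambda^3)$ between adjacent nodes. We prove by induction on time that

$$|p(a)-\zeta(a)-\mathcal E(a)|\le\sigma\Lambda^{15/4},\qquad|\varphi_i(t)-\varphi_0(t-i)|\le1.\tag{16}$$

Both inequalities are trivial for $i=0$ and for $t\le0$. Suppose they hold up to time $t$.

*Regularity.* By A2 and $|o_i|\le h$,

$$e^{-\mathrm j\varphi_0(t-i)}\nabla_1\zeta=-1+\mathrm j\nabla_1o+O(\Lambda^{-2}),\qquad e^{-\mathrm j\varphi_0(t-i)}\nabla_2\zeta=1+O(\Lambda^{-2}).$$

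By (16) and A1, the same formulas hold for $p$ with error $O(\Lambda^{-5/4})$. From (4), the data are within $O(\Lambda^{-5/4})$ of their nominal values, and $\varphi_i(t)-\varphi_0(t-i)=O(\Lambda^{-5/4})$. This also holds at all earlier times. The road turns by $O(\Lambda^{-2})$ across a patch. Hence (3) holds up to time $t$, and all completed patches are regular. For these patches $\nu=\bar\nu$, and all completed baselines satisfy $|B_r(a)|\ge3r/4$.

*Top-scale charts.* If $E_m(k)=\bar E_m(k)$ at $a=(mh,(m+k)h)$, then (16) gives

$$|\chi_{h,a}(\gamma_k)|=\frac{|\gamma_k+\mathcal E(a)-p(a)|}{|B_h(a)|}\le\frac{\eta h+\Lambda^{-5/4}}{3h/4}\le1.$$

By induction in the order of computation, $\xi=\bar\xi$ and $E=\bar E$ for all top-scale charts up to time $t$.

*All charts.* Measure the position and slope errors of a chart by

$$U_{r,a}=\Phi_{r,a}(\zeta(a))-\zeta(a)-\mathcal E(a),\qquad V_{r,a}=r(\Phi_{r,a}'-1).$$

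They vanish for the exact charts. At the top scale, (10), (11) and (15) show that $\Phi_{h,a}(z)-z=\mathcal E(a)+O(\sigma\Lambda^3)$ at both $z=\gamma_k$ and $z=\gamma_{k-1}$. These points are at least $h/2$ apart and within $2h$ of $\zeta(a)$. Thus $U_{h,a}$ and $V_{h,a}$ are $O(\sigma\Lambda^3)$.

Now let $r<h$, and suppose that the parent has $|U_{2r,a'}|,|V_{2r,a'}|\le1$. By (16), $\chi_{2r,a'}(\zeta(a))=O(1)$ and $\chi_{2r,a'}'=O(1/r)$. Since $\mathcal E(a)=\mathcal E(a')$, identity (10) yields

$$V_{r,a}=\tfrac12V_{2r,a'}+O(\sigma\Lambda^{5/2}),\qquad U_{r,a}=U_{2r,a'}+O(|V_{2r,a'}|)+O(\sigma\Lambda^{5/2}).$$

There are $O(\Lambda)$ scales, so summation gives

$$|U_{r,a}|+|V_{r,a}|=O(\sigma\Lambda^{7/2}).\tag{17}$$

This is less than one, which justifies the supposition at each successive scale.

*The next step.* Let $a=(i,t)$ with $t<T$. By (16) and (17), $\chi_{1,a}(\zeta_i(t+1))=1+O(\Lambda^{-5/4})$. Moreover, $B_1(a)=(\bar v_i(t)+O(\sigma\Lambda))e^{\mathrm j\varphi_i(t)}$. Hence (1), (12) and (17) give

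$$p_i(t+1)=\Phi_{1,a}(\zeta_i(t+1))+O(\sigma\Lambda)=\zeta_i(t+1)+\mathcal E(i,t+1)+O(\sigma\Lambda^{7/2}).$$

For large $\Lambda$, this is the first inequality in (16) at time $t+1$. The second follows because the previous heading error and the new turn are both $O(\Lambda^{-5/4})$.

The induction is complete, and (3) holds up to time $T$. Since $N/h\ge1/2$, the stated error bound follows from (15) and (16). ∎

*Remark 2.* Width enters through (7). When $\eta_Q\ne0$, the turning rate is a discrete derivative of measured quantities, so its errors telescope over a patch. When $\eta_Q=0$, the real part of (7) says nothing about turning, which is why the single file is run with $h=1$.

## IV. Optimality

We now show that no protocol can do substantially better. The first result does not require A1 or A3.

**Theorem 2.** *Let the road be straight, $0<\sigma\le1$, $0\le W\le N$, $A>0$ and $T\ge C_0N$. Let $y_i^*(t)\in[-W,W]$ be deterministic. Suppose that some protocol, from some deterministic initial state, ensures with probability at least $3/4$ that (3) holds and that*

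$$|\operatorname{Im}p_i(t)-y_i^*(t)|\le A,\qquad1\le i\le N,\quad0\le t\le T.$$

*Then*

$$A^4(1+W+A)\ge c\,\sigma^4N.\tag{18}$$

*Proof.* We bend the trajectories so that the last vehicle is displaced by $3A$. We then show that a nearly undetectable change of the noise produces the bent motion with the same camera readings.

Call the event in the statement $\mathcal S$. Put

$$H=1+W+A,\qquad L=\sqrt{NH},\qquad\lambda=A/N.$$

Suppose that $A^4H<c_1\sigma^4N$ for a small constant $c_1\le1$. Then $A\le N$, $H\le3N$ and $\lambda\le c_1^{1/4}$.

*Phase A.* Fix a smooth function $\psi_0$ that equals one on $[-v_{\max},v_{\max}]$ and vanishes outside twice that interval. For $x_0\in[T/4,3T/4]$, set $\psi(x)=3\lambda\psi_0((x-x_0)/L)$. For vehicle $i$, define

$$F_i(x,y)=\big(x-i\,y\,\psi'(x),\ y+i\,\psi(x)\big).$$

The map $F_0$ is the identity. By (3), every vehicle is within $Nd_{\rm con}$ of the leader, and $L\le\sqrt3N$. For large $C_0$, all vehicles thus start to the left of the support of $\psi$ and, on $\mathcal S$, finish to its right. Since steps are at most $v_{\max}$, the last vehicle visits a point where $N\psi=3A$.

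On the strip $|y|\le H+2v_{\max}$,

$$F_i-F_{i-1}=O(\lambda),\qquad DF_i=\operatorname{Rot}(i\psi'(x))+O(\lambda),\qquad D^2F_i=O(\lambda),\tag{19}$$

where $\operatorname{Rot}$ denotes rotation through the given angle. These estimates follow from $H=O(L)$, $NH|\psi''|=O(\lambda)$ and $(N\psi')^2=O(A^2/(NH))=O(\lambda)$.

Consider a step $(\ell,\tau)$ of vehicle $i$ from a pose $(p,\varphi)$, where $p=x+\mathrm jy$, $|y|\le H$ and $|\ell|\le2v_{\max}$. Put $u=e^{\mathrm j(\varphi+\tau)}$. Then

$$F_i(p+\ell u)-F_i(p)=\ell u\mu,\qquad\mu=u^{-1}\int_0^1DF_i(p+s\ell u)\,u\,ds.$$

By (19), $|\mu|=1+O(\lambda)$ and $\arg\mu=i\psi'(x)+O(\lambda)$, and the derivatives of $\mu$ in $(\ell,\tau)$ are $O(\lambda)$.

Give the bent vehicle the new heading $\varphi+\tau+\arg\mu$. It then obeys (1), with $(\ell,\tau)$ increased by

$$R=\big(\ell(|\mu|-1),\ \arg\mu-\arg\mu^-\big).\tag{20}$$

Here $\mu^-$ is the value of $\mu$ at the preceding step, and equals one initially. As long as no condition of $\mathcal S$ has been violated, $R$ and its derivatives in $(\ell,\tau)$ are $O(\lambda)$. Likewise, (19) and $d_i>d_{\rm col}$ show that the bent distance and bearing satisfy

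$$(d_i-d_i',\ \beta_i-\beta_i')=O(\lambda).\tag{21}$$

*Phase B.* Order the noise pairs chronologically, placing the actuator pairs of each time before its camera pairs. Define a transformed noise $w'=w+R$ from the run driven by $w$, as follows.

- For an actuator pair, use (20), multiplied by a fixed smooth cutoff in $\ell$ that equals one for $|\ell|\le v_{\max}$ and zero for $|\ell|\ge2v_{\max}$.
- For a camera pair, use (21).
- Once the earlier pairs have produced a violation of $\mathcal S$, use $R=0$.

Each shift depends only on the seed, the earlier pairs and its own pair. Its derivative $DR$ in its own pair is $O(\lambda)$. For small $c_1$, the transformation is therefore triangular, with diffeomorphisms of $\mathbb R^2$ on the diagonal. Keeping the seed unchanged, the relative entropy of the law of $w'$ with respect to that of $w$ is

$$\mathcal D=\mathbb E\sum_{\text{pairs}}\Big[\frac{|w+R|^2-|w|^2}{2\sigma^2}-\ln\det(I+DR)\Big].$$

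Gaussian integration by parts gives $\mathbb E[w\cdot R]=\sigma^2\mathbb E\operatorname{tr}DR$ for each pair. Also, $\operatorname{tr}DR-\ln\det(I+DR)=O(|DR|^2)$. The shifts at $(i,t)$ vanish unless $|\operatorname{Re}p_i(t-1)-x_0|\le CL$. If $\mathsf n(x_0)$ counts such nodes, then $\mathcal D\le C\lambda^2\sigma^{-2}\,\mathbb E\,\mathsf n(x_0)$.

There are $NT$ nodes, so averaging over $x_0$ provides a choice with $\mathbb E\,\mathsf n(x_0)\le CNL$. For this choice,

$$\mathcal D\le C\frac{\lambda^2NL}{\sigma^2}=C\Big(\frac{A^4H}{\sigma^4N}\Big)^{1/2}<C\sqrt{c_1}.$$

By Pinsker's inequality, the two laws have total variation distance less than $1/2$ when $c_1$ is small.

On $\mathcal S$, induction on time shows that the run driven by $w'$ has the same readings and commands as the original run, and has positions $F_i(p_i(t))$. At some time its last vehicle is shifted laterally by $3A$, so that run violates $\mathcal S$. Thus $\mathcal S$ has probability at least $3/4$ under one law and at most $1/4$ under the other, which is a contradiction. ∎

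Combining the two theorems answers the problem of Section II.

**Theorem 3.** *Under Assumption A1, for $0\le W\le N$,*

$$c\,\mathcal A\le A^*(N,W)\le2\,\mathcal A\ln^4T,\qquad\mathcal A=\min\Big\{\sigma\Big(\frac N{1+W}\Big)^{1/4},\ (\sigma^4N)^{1/5}\Big\}.$$

*Proof.* By (18), either $A^4(1+W)$ or $A^5$ is at least $c\sigma^4N/2$. This gives the lower bound.

For the first term of the minimum, apply Theorem 1 to the single file if $W<1$, and to a zigzag with $W/2<h\le W$ otherwise.

If the second term is the smaller, then $\mathcal A\le\sigma N^{1/4}=\mathcal A^{5/4}$, so $1\le\mathcal A\le N$. Take the single file as the reference, but start in and run a zigzag with $\mathcal A/2<h\le\mathcal A$. By Theorem 1, the distance from the single-file reference is at most

$$\eta h+\Lambda^4(\mathcal A^5/h)^{1/4}\le2\Lambda^4\mathcal A.\qquad∎$$

*Remark 3.* Theorem 2 uses only lateral errors. The case $W=0$ therefore also determines the narrowest corridor around a straight road that can hold the platoon. Under A1 and up to logarithmic factors, its half-width is $\sigma N^{1/4}$ for $N\le\sigma^{-4}$ and $(\sigma^4N)^{1/5}$ for $N\ge\sigma^{-4}$. In the second regime, the width spent on the zigzag is repaid by a smaller drift.

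*Remark 4.* The small-angle model about the single file is

$$y_i(t)=y_i(t-1)+\varphi_i(t),\qquad\beta_i=y_{i-1}-y_i-\varphi_i,$$

with ranges decoupled from the lateral motion. Adding $i\psi(t-i)$ to $y_i(t)$, now with $L=\sqrt N$, amounts to shifting $O(NL)$ noise variables deterministically by $O(\lambda)$. The argument above then gives $A^4\ge c\sigma^4N$ for every $W$. Hence neither the logarithmic accuracy of the echelon nor the fifth-root law can be obtained within that model.

## V. Conclusions

For sampled unicycles with small Gaussian errors, ideal communication and a designed initial state, we determined the optimal tracking accuracy on a straight road, up to a logarithmic factor. Accuracy $A$ at half-width $W\le N$ can be sustained by about $A^4(1+W+A)/\sigma^4$ vehicles. On a road of bounded width, the error must therefore grow as a power of the platoon size, while an echelon reduces this growth to a power of a logarithm with the same cameras.

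These are scaling laws. We have not optimized the constants, and the protocol is far more elaborate than that of [1] and relies on the exact noise distribution. It remains open whether the same laws can be attained without communication, from uncertain initial states, or with non-Gaussian errors.
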